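\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumptions}{Assumptions}
\renewcommand{\theassumptions}{\Alph{assumptions}}
\def\E{\mathbb{E}}\def\Prob{\mathbb{P}}\def\DD{\mathbb{D}}\def\BB{\mathbb{B}}
\def\cR{\mathcal{R}}\def\cS{\mathcal{S}}\def\cT{\mathcal{T}}\def\cJ{\mathcal{J}}
\def\one{\mathbf{1}}
\newcommand{\tr}[1]{\langle #1\rangle}
\allowdisplaybreaks

\title{Uniform rank-based inference for overparametrized\\ hierarchical Archimedean copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Perreault, Tang, Pan and Reid derived the limit of the likelihood ratio statistic for collapsing nodes of a hierarchical Archimedean copula. Their theorem needs known margins, finite Fisher information, and a parameter within $O(n^{-1/2})$ of a fixed null value. We remove all three conditions for correctly specified Clayton, Gumbel, Joe, Frank and Ali--Mikhail--Haq models on any fixed tree, with the likelihood maximized over a compact neighbourhood of the true parameter. Along every convergent parameter sequence, the rank-based likelihood splits asymptotically into a Gaussian factor and one known-margin factor for each node with infinite information. For Gumbel and Joe models this has two consequences, both uniform on compact sets. Replacing the margins by ranks does not affect the test. And the ordinary parametric bootstrap gives an asymptotically valid test for collapsing any given set of nodes, however close the nuisance parameters are to the boundary, provided statistics below an arbitrarily small fixed threshold do not reject. For trivariate Frank and Ali--Mikhail--Haq models with positive dependence, in contrast, the known-margin critical values are too small.
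\end{abstract}

\section{Introduction}

Hierarchical Archimedean copulas (HACs) describe dependence through a tree whose nodes carry Archimedean copulas \citep{Joe97}. A fitted tree often has more nodes than the data require. A node is redundant when its parameter equals that of its parent, so testing for redundancy is a boundary problem.

Theorem~1 of \citet{PTPR} represents the limit of the likelihood ratio statistic for this problem through projections of a Gaussian vector onto cones. Three features limit its use. It takes the margins as known, whereas copulas are usually fitted to ranks. It assumes that the log-density has a square-integrable Lipschitz constant, which we shall see fails at every redundant node of a Gumbel or Joe HAC. Finally, its limit depends on which nuisance parameters lie on the boundary, and the analyst does not know this. Those authors expect their conclusions to extend to estimated margins, and they single out nuisance parameters as a main obstacle.

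Our main result, Theorem~\ref{thm:main}, is an asymptotic stochastic representation of the rank-based statistic. It allows infinite information, and it lets each parameter approach the boundary at its own arbitrary rate. Its regularity conditions hold on the whole parameter space of five standard families. From it we obtain Theorem~\ref{thm:boot}, which settles the nuisance problem for Gumbel and Joe HACs on compact parameter sets.

\subsection{Hierarchical Archimedean copulas}

Fix a rooted tree with leaves $1,\dots,d$. By a \emph{node} we mean a non-leaf vertex. Every node has at least two children, and $v^-$ is the parent of $v$. Given generators $\psi_\theta$, $\theta\in\Theta$, with inverses $\phi_\theta$, put $C^j(u)=u_j$ at a leaf and
\[
C^v(u)=\psi_{\theta_v}(t_v),\qquad t_v=\sum_{w:\,w^-=v}\phi_{\theta_v}\{C^w(u)\}
\]
at a node. The HAC is the function at the root. The five families we treat are
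\begin{center}
\begin{tabular}{lll}
 & $\psi_\theta(t)$ & $\Theta$\\\hline
Clayton & $(1+t)^{-1/\theta}$ & $(0,\infty)$\\
Gumbel & $\exp(-t^{1/\theta})$ & $[1,\infty)$\\
Joe & $1-(1-e^{-t})^{1/\theta}$ & $[1,\infty)$\\
Frank & $-\theta^{-1}\ln\{1-(1-e^{-\theta})e^{-t}\}$ & $(0,\infty)$\\
Ali--Mikhail--Haq (AMH) & $(1-\theta)/(e^t-\theta)$ & $[0,1)$
\end{tabular}
\end{center}
Within each family, $\theta_{v^-}\le\theta_v$ ensures that $\phi_{\theta_{v^-}}\circ\psi_{\theta_v}$ has a completely monotone derivative, so that the construction gives a copula \citep{McNeil08,Hofert11}.

We parametrize by the \emph{gaps} $\delta_v=\theta_v-\theta_{v^-}\ge0$, with $\delta_v=\theta_v-\inf\Theta$ at the root. Let $\DD$ be the set of admissible gap vectors. Write $C_\delta$ for the copula, $c_\delta$ for its density and $s_\delta=\nabla_\delta\ln c_\delta$ for the score. A node is \emph{tied} if its gap is zero. A tied node can be collapsed into its parent, and a tied root has independent branches.

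Several lines of work bear on our problem. Rank-based pseudo-likelihood theory at interior points is due to \citet{GGR95}; see \citet{ChenFan05} for ratio tests and \citet{BBV17} for unbounded scores. For HACs, \citet{OOS13} and \citet{OR24} study multi-stage and penalized estimators under regularity assumptions, and \citet{SU14} test the structure nonparametrically. \citet{BK08} test independence on the boundary with divergence statistics. General boundary theory rests on a quadratic approximation of the criterion \citep{Andrews01,LBS26}. Recent extensions cover singular information \citep{EHBA26} and score statistics near the boundary \citep{SE26}. The ordinary bootstrap can fail on the boundary \citep{Andrews00}, and is commonly repaired by shrinking the nuisance estimates \citep{CNPR22}.

Infinite information in the Gumbel, or logistic, model goes back to \citet{Tawn88,Tawn90}, as does the normalization $(n\ln n)^{1/2}$. \citet{BMX24} study a mixture weight with infinite information, and \citet{DJ17} study infinitely divisible limits of mixture likelihoods. The one-dimensional factors in our representation are of this type. What we add is their joint behaviour on a tree, with estimated margins and uniformly in the parameter.

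\subsection{Objectives and paper organization}

Let $U_1,\dots,U_n$ be the unobserved sample on the copula scale, and let $\hat U_{ij}$ be the rank of $U_{ij}$ within margin $j$, divided by $n+1$. Put
\[
\ell_n(\delta)=\sum_i\ln c_\delta(U_i),\qquad \hat\ell_n(\delta)=\sum_i\ln c_\delta(\hat U_i).
\]
For a set of nodes $J$, let $\DD_J=\{\delta\in\DD:\delta_v=0\text{ for all }v\in J\}$. Every structural hypothesis of \citet{PTPR} can be written
\[
H_\circ:\ \delta\in\textstyle\bigcup_{J\in\cJ}\DD_J
\]
for some collection $\cJ$. For a compact set $K\subset\DD$, let $\hat\delta_J$ maximize $\hat\ell_n$ over $K\cap\DD_J$. We study
\[
\hat L_n=2\Big\{\hat\ell_n(\hat\delta_\emptyset)-\max_{J\in\cJ}\hat\ell_n(\hat\delta_J)\Big\},
\]
and write $L_n$ for the same statistic computed from $\ell_n$.

In \S\ref{sec:ass} we give the assumptions. In \S\ref{sec:tests} we state the representation and apply it to unknown margins and to nuisance parameters. Limitations are discussed in \S\ref{sec:disc}. Appendix~\ref{app:proofs} contains the proofs, and Appendix~\ref{app:fam} the calculations for the five families.

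Throughout, $\rightsquigarrow$ is convergence in distribution, $x_+=\max(x,0)$ and $\tr{x}=\min(|x|,1)$. We use the Huber function, $\kappa(x)=x^2$ for $|x|\le1$ and $\kappa(x)=2|x|-1$ otherwise. The constants implied by $\lesssim$ and $\asymp$ do not depend on $n$ or $u$, and are locally uniform in $\delta$. Neighbourhoods and interiors are relative to $\DD$, so they may contain tied parameters.

\section{Assumptions}\label{sec:ass}

\begin{assumptions}\label{A}
The $n$th sample consists of $n$ independent vectors with a common law that has continuous margins and copula $C_{\delta_n}$. The sequence $\delta_n\in\DD$ converges to a point $\delta^*\in\DD$, and the compact set $K$ is a neighbourhood of $\delta^*$.
\end{assumptions}

No rate of convergence is imposed, and $\delta_n$ need not satisfy $H_\circ$. Let $\cT$ be the set of nodes tied at $\delta^*$.

Put $z_j=\ln\{u_j/(1-u_j)\}$ and $\Lambda=1+\sum_j|z_j|$. We regard functions of $u$ also as functions of $z$, without a Jacobian. A smooth positive function $f(\delta,z)$ is \emph{tame} if
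\[
|\nabla_z\ln f|\lesssim1,\qquad|\nabla_\delta\ln f|\lesssim\Lambda,
\]
and each higher derivative of $\ln f$ is $O(\Lambda^k)$ for some $k$. A tame function satisfies $|\ln f|\lesssim\Lambda$.

\begin{assumptions}\label{B}
\leavevmode
\begin{enumerate}
\item[(B1)] The density is a finite sum $c_\delta=\sum_a\delta^af_a(\delta,z)$ over multi-indices $a$, including $a=0$, with each $f_a$ tame.
\item[(B2)] The parameter is identifiable, and the components of $s_{\delta^*}$ are linearly independent.
\item[(B3)] The nodes split into a \emph{regular} set $\cR$ and an \emph{irregular} set $\cS\subset\cT$. For $v\in\cR$, some moment of $|s_{\delta,v}|$ of order greater than two is bounded under $C_\delta$, for $\delta$ near $\delta^*$. For $v\in\cS$ we have $\E_{\delta^*}s_{\delta^*,v}^2=\infty$. Moreover, there are disjoint sets $D_v$, $v\in\cS$, such that for all $\eta,r>0$ and all $\delta$ in a fixed neighbourhood of $\delta^*$,
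\begin{equation}\label{eq:sep}
\E_\delta\{\kappa(rs_{\delta,v});\,U\notin D_v\}\le\eta\,\E_\delta\kappa(rs_{\delta,v})+C_\eta r^2 .
\end{equation}
\end{enumerate}
\end{assumptions}

Condition \eqref{eq:sep} says that different irregular nodes draw their information from different observations. In the usual families none of these conditions has to be checked. For $v\in\cT$, define $m_v$ recursively as a sum over the children $w$ of $v$, where $w$ contributes $m_w$ if $w\in\cT$ and $1$ otherwise.

\begin{proposition}\label{prop}
For each of the five families, every tree and every $\delta^*\in\DD$, Assumptions~\ref{B} hold with
\[
\cS=\begin{cases}\cT&\text{(Gumbel, Joe)},\\ \{v\in\cT:\theta^*_v(m_v-2)\ge1\}&\text{(Clayton)},\\ \emptyset&\text{(Frank, AMH)}.\end{cases}
\]
\end{proposition}

A square-integrable Lipschitz constant forces a square-integrable score. The assumptions of \citet{PTPR} therefore fail whenever $\cS\ne\emptyset$.

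\section{Likelihood ratio tests}\label{sec:tests}

\subsection{Asymptotic representation of $\hat L_n$}

We first describe the regular nodes. Write $s=s_{\delta^*}$, and let
\[
W(u)=\sum_jW_j(u_j),\qquad W_j(x)=\int(\one\{x\le u_j\}-u_j)\,\frac{\partial s}{\partial u_j}(u)\,dC_{\delta^*}(u)
\]
be the rank correction of \citet{GGR95}. We show below that all its components are square-integrable, including those in $\cS$. Let $I$ and $\Omega$ be the covariance matrices of $s_\cR$ and $W_\cR$ under $\delta^*$, and put
\[
Z_n=\sqrt n\,\delta_{n,\cR}+I^{-1}\frac1{\sqrt n}\sum_i\{s_{\delta_n}(U_i)+W(U_i)\}_\cR,\qquad Q_n(y)=(Z_n-y)^\top I(Z_n-y).
\]
For $J\subset\cT$, let $Z_{nJ}$ minimize $Q_n$ over the cone
\[
\mathcal A_J=\{y\in\mathbb R^\cR:\ y_v\ge0\text{ for }v\in\cT\cap\cR,\ \ y_v=0\text{ for }v\in J\cap\cR\}.
\]
These terms are omitted if $\cR$ is empty.

Next let $\BB=\prod_v\BB_v\subset K$ be a compact box that is a neighbourhood of $\delta^*$. For $v\in\cS$, let $M_{nv}(t)$ be the change in $\ell_n$ when the $v$th coordinate of $\delta_n$ is replaced by $t$. Then
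\[
L_{nv}=2\Big\{\sup_{t\in\BB_v}M_{nv}(t)-M_{nv}(0)\Big\}
\]
is the statistic of an oracle who knows the margins and every other gap. Define $r_{nv}>0$ by $n\E_{\delta_n}\kappa(r_{nv}s_{\delta_n,v})=1$. Finally, put
\begin{align*}
\ell_n^*(\delta)&=\tfrac12\{Q_n(\sqrt n\,\delta_{n,\cR})-Q_n(\sqrt n\,\delta_\cR)\}+\sum_{v\in\cS}M_{nv}(\delta_v),\qquad\delta\in\BB,\\
L^*_{nJ}&=Q_n(Z_{nJ})-Q_n(Z_{n\emptyset})+\sum_{v\in J\cap\cS}L_{nv},\qquad J\subset\cT,
\end{align*}
with $\ell^*_n=-\infty$ outside $\BB$ and $L^*_{nJ}=\infty$ for $J\not\subset\cT$.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{A} and~\ref{B}, the following hold for every sufficiently small box $\BB$.
\begin{enumerate}
\item[(i)] $Z_n-\sqrt n\,\delta_{n,\cR}\rightsquigarrow\mathcal N(0,\Sigma)$, where $\Sigma=I^{-1}+I^{-1}\Omega I^{-1}$. For $v\in\cS$, $r_{nv}=o(n^{-1/2})$.
\item[(ii)] $\sup_{\delta\in K}\big|\exp\{\hat\ell_n(\delta)-\hat\ell_n(\delta_n)\}-\exp\ell_n^*(\delta)\big|\to0$ in probability.
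\item[(iii)] $\exp(-\hat L_n/2)-\exp(-\min_{J\in\cJ}L^*_{nJ}/2)\to0$ in probability.
\item[(iv)] Suppose $L^*_{nJ}=O_P(1)$, as is the case when $\delta_n\in\DD_J$. Then $\sqrt n\,\hat\delta_{J,\cR}=Z_{nJ}+o_P(1)$, and $\hat\delta_{J,v}-\delta_{n,v}=O_P(r_{nv})$ for $v\in\cS$.
\end{enumerate}
The same statements hold with known margins, on replacing $W$ by zero.
\end{theorem}

The exponential scale in (iii) covers distant alternatives as well. When the minimum is bounded in probability, as it is under $H_\circ$, (iii) says that $\hat L_n=\min_JL_{nJ}^*+o_P(1)$.

In the five families the scales are explicit when $\delta_n=\delta^*$. Let $\gamma=1$ for the Clayton family and $\gamma=0$ for the Gumbel and Joe families. For $v\in\cS$, Appendix~\ref{app:fam} gives
\begin{equation}\label{eq:rates}
r_{nv}\asymp\begin{cases}(n\ln n)^{-1/2}&\text{if }m_v=2+\gamma/\theta^*_v,\\ n^{-(m_v-1)/(m_v+\gamma/\theta_v^*)}&\text{if }m_v>2+\gamma/\theta^*_v.\end{cases}
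\end{equation}

\subsection{The effect of unknown margins}

The margins enter Theorem~\ref{thm:main} only through $Z_n$. For a hypothesis about regular nodes, they change the covariance of the Gaussian vector but not the metric in which it is projected.

\begin{corollary}\label{cor:reg}
Under Assumptions~\ref{A} and~\ref{B}, suppose that $\delta^*$ satisfies $H_\circ$, that no $J\in\cJ$ meets $\cS$, and that $\sqrt n\,\delta_{n,v}\to b_v<\infty$ for $v\in\cT\cap\cR$. Let $Z\sim\mathcal N(b,\Sigma)$, with the other entries of $b$ equal to zero, and let $Q(y)=(Z-y)^\top I(Z-y)$. Then
\[
\hat L_n\rightsquigarrow\min_{J\in\cJ,\,J\subset\cT}\ \min_{\mathcal A_J}Q-\min_{\mathcal A_\emptyset}Q .
\]
\end{corollary}

With $\cS=\emptyset$ and known margins, this is the limit found by \citet{PTPR}. The extra term in $\Sigma$ matters even for the smallest tree. Below, $N$ and the $N_v$ are independent standard normal variables.

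\begin{corollary}\label{cor:frank}
Consider the Frank or AMH family on the tree $\{\{1,2\},3\}$, and test equality of the two parameters. Under Assumptions~\ref{A}, if both equal a fixed $\theta>0$, then $\hat L_n\rightsquigarrow aN_+^2$ for some $a>1$. At every nominal level below $1/2$, the known-margin critical value thus gives an asymptotic size above the nominal level.
\end{corollary}

For the Gumbel and Joe families, the margins matter neither under the null nor under the alternative.

\begin{corollary}\label{cor:free}
For the Gumbel or Joe family, any tree, any $H_\circ$ and any compact subset $K_0$ of the interior of $K$,
\[
\sup_{\delta\in K_0}\E_\delta\big|e^{-\hat L_n/2}-e^{-L_n/2}\big|\to0 .
\]
\end{corollary}

\subsection{Nuisance parameters}

From now on the hypothesis is $\delta\in\DD_J$ for a single non-empty $J$. In the simplest case the limit is free of unknown quantities.

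\begin{corollary}\label{cor:binom}
For the Gumbel or Joe family under Assumptions~\ref{A}, suppose that $\delta_n\in\DD_J$ and that $m_v=2$ for all $v\in J$. Then $\hat L_n\rightsquigarrow\sum_{v\in J}(N_v)_+^2$. If every $v\in J$ has exactly two children, both leaves, the convergence is uniform on compact subsets of $\DD_J$ in the interior of $K$.
\end{corollary}

Higher in the tree, even the rate depends on the nuisance parameters. Take the Gumbel tree $\{\{\{1,2\},3\},4\}$ and test the node $\{1,2,3\}$. By \eqref{eq:rates}, its scale is $n^{-2/3}$ if the node $\{1,2\}$ is tied, and $(n\ln n)^{-1/2}$ if it is not. The bootstrap nevertheless follows the whole transition, with no shrinkage and no pretest.

Let $G_{n,\delta}$ be the distribution function of $\hat L_n$ under $C_\delta$, which does not depend on the margins. The bootstrap $p$-value is $\hat p_n=1-G_{n,\hat\delta_J}(\hat L_n-)$.

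\begin{theorem}\label{thm:boot}
Consider the Gumbel or Joe family on any tree, and let $K_0$ be a compact subset of $\DD_J$ in the interior of $K$. For every $\eta>0$ and $\alpha\in(0,1)$,
\begin{gather*}
\sup_{\delta\in K_0}\E_\delta\sup_{x\ge\eta}\big|G_{n,\hat\delta_J}(x)-G_{n,\delta}(x)\big|\to0,\\
\sup_{\delta\in K_0}\Big|\Prob_\delta(\hat p_n\le\alpha,\ \hat L_n>\eta)-\min\{\alpha,\Prob_\delta(\hat L_n>\eta)\}\Big|\to0 .
\end{gather*}
If $\eta$ and $\alpha$ are small enough, the minimum equals $\alpha$ for all $\delta\in K_0$ and all large $n$. The same holds for the Clayton family if every node of $J$ is irregular at every point of $K_0$.
\end{theorem}

The threshold $\eta$ only keeps the test away from the atom at zero. For a union hypothesis, rejecting when every $J\in\cJ$ is rejected again gives asymptotic level at most $\alpha$, uniformly on compact sets.

\section{Discussion}\label{sec:disc}

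Whether the known-margin test carries over to ranks depends on the family. It does for Gumbel and Joe HACs, because each tied gap is estimated faster than $n^{-1/2}$. Each is also estimated from its own part of the sample space, which is why boundary nuisance parameters do not disturb the bootstrap.

The tree is fixed throughout, and the family is correctly specified. We prove consistency over compact sets only. If the maximizers over all of $\DD$ are consistent, as \citet{PTPR} assume, the restriction to $K$ has no asymptotic effect on the statistic. Outside the five families, we do not claim that Assumptions~\ref{B} follow from theirs. Theorem~\ref{thm:boot} does not cover hypotheses about regular nodes. We give no finite-sample error bounds, and the logarithm in \eqref{eq:rates} suggests that convergence in Corollary~\ref{cor:binom} may be slow.

\appendix
\numberwithin{equation}{section}

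\section{Proofs}\label{app:proofs}

Here $c_n$, $s_n$, $\E$ and $\Prob$ refer to $\delta_n$, and $n$ is large. We write $e=\delta-\delta_n$ and $q(u)=\{u(1-u)\}^{1/4}$. The function $\kappa$ is convex and satisfies
\[
\kappa(x)\asymp|x|\tr x,\qquad\kappa(x+y)\le2\kappa(x)+2\kappa(y),\qquad a\kappa(x)\le\kappa(ax)\le a^2\kappa(x)\quad(a\ge1).
\]

\subsection*{An integrable envelope and the effect of ranks}

The score may have no second moment, so we work with first moments. These are controlled by a neighbouring copula.

\begin{lemma}\label{lem:env}
On $K$ we have $|\ln c_\delta|\lesssim\Lambda$ and $|\nabla_z\ln c_\delta|\lesssim1$. If $\BB$ is small, there is a function $F$ with $\int Fq(u_j)^{-3}du<\infty$ for all $j$, such that
\[
\Lambda(z)\,|\partial_\delta^a\partial_z^bc_\delta(z+w)|\le\exp(C|w|)F(z),\qquad\delta\in\BB,\ |a|\le3,\ |b|\le1 .
\]
\end{lemma}

\begin{proof}
The first claim follows from (B1). Fix $\eta<1/(5d)$, and choose $\delta^+\in\BB$ with all gaps positive. Tameness gives $f_a(\delta,z)\le f_a(\delta^+,z)\exp(C|\delta-\delta^+|\Lambda)$, and $\sum_af_a(\delta^+,z)\lesssim c_{\delta^+}(z)$. Each derivative of $c_\delta$ is $O(\Lambda^k\sum_af_a)$ for some $k$. Hence, for small $\BB$, we may take $F=C\exp(\eta\Lambda)c_{\delta^+}$. The margins of $c_{\delta^+}$ are uniform. Under this density, therefore, $\exp(\eta\Lambda)\in L^5$ and $q(u_j)^{-3}\in L^{5/4}$. H\"older's inequality completes the proof.
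\end{proof}

We may thus differentiate under the integral sign. In particular $\E(s_n\mid U_j)=0$, since the margins do not depend on $\delta$, and $\int\nabla_\delta^2c_\delta=0$. Also, suppose $g_n\to g$ pointwise and $|g_n|c_n$ has a fixed integrable bound. As $\inf_\BB c_\delta>0$ pointwise, the variables $g_n(U)$ are uniformly integrable. Hence
\begin{equation}\label{eq:lln}
n^{-1}\sum_ig_n(U_i)\to\int g\,dC_{\delta^*}\quad\text{in probability}.
\end{equation}
Minkowski's inequality gives $\|W_j\|_2\le\int q(u_j)^{-2}|\partial_{z_j}s|\,dC_{\delta^*}\lesssim\int Fq(u_j)^{-2}du<\infty$. Put $W_n=n^{-1/2}\sum_iW(U_i)$, which is $O_P(1)$.

\begin{lemma}\label{lem:rank}
Let $\Delta_n(\delta)=\hat\ell_n(\delta)-\hat\ell_n(\delta_n)-\ell_n(\delta)+\ell_n(\delta_n)$. Uniformly on $\BB$, $|\Delta_n(\delta)|\le\sqrt n|e|\,O_P(1)$. For any $\epsilon_n\to0$, uniformly on $|e|\le\epsilon_n$,
\[
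\Delta_n(\delta)=\sqrt n\,e^\top\{W_n+o_P(1)\}.
\]
\end{lemma}

\begin{proof}
Write $c_\delta-c_n=e^\top\bar c$, where $\bar c=\int_0^1\nabla_\delta c_{\delta_n+te}\,dt$. Then
\[
\partial_{z_j}\ln(c_\delta/c_n)=e^\top T_j,\qquad T_j=(\partial_{z_j}\bar c-\bar c\,\partial_{z_j}\ln c_\delta)/c_n .
\]
The function $T_j$ is jointly continuous in $(\delta,\delta_n,z)$ and equals $\partial_{z_j}s_n$ at $e=0$. By Lemma~\ref{lem:env}, $|T_j(z+w)|\lesssim\exp(C|w|)F(z)/c_n(z)$. Let $z_i$ and $z_i+w_i$ be the logits of $U_i$ and $\hat U_i$. Then
\begin{equation}\label{eq:Delta}
\Delta_n(\delta)=\sqrt n\,e^\top\sum_j\frac1n\sum_i\sqrt n\,w_{ij}\int_0^1T_j(z_i+tw_i)\,dt .
\end{equation}

Let $\mathbb G_{nj}$ be the uniform empirical process of margin $j$. We use two classical facts \citep[Chapters 10 and 11]{SW86}. The process $\mathbb G_{nj}/q$ converges weakly in the supremum norm to a limit that is continuous on $[0,1]$. The ratios $\hat U_{ij}/U_{ij}$ and $(1-\hat U_{ij})/(1-U_{ij})$, and their inverses, are $O_P(1)$ uniformly in $i$. Hence $\max_i|w_i|=O_P(1)$. Since also $\max_i1/q(U_{ij})=O_P(n^{1/4})$, the mean value theorem gives, uniformly in $i$,
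\[
\sqrt n\,w_{ij}=q(U_{ij})^{-3}\{(\mathbb G_{nj}/q)(U_{ij})+o_P(1)\}\exp\{O(|w_{ij}|)\}.
\]
So, outside an event of arbitrarily small probability, there is a constant $B$ with
\begin{equation}\label{eq:w}
|w_{ij}|\le B\min\{1,n^{-1/2}q(U_{ij})^{-3}\}\quad\text{for all }i,j.
\end{equation}
The first claim follows from \eqref{eq:Delta} and the integrability of $Fq^{-3}$.

Now let $|e|\le\epsilon_n$. Under \eqref{eq:w}, the quantity $\exp\{O(|w_{ij}|)\}\int_0^1T_j\,dt$ differs from $\partial_{z_j}s_n(U_i)$ by at most $g_n(U_i)$, for a deterministic $g_n\lesssim F/c_n$ that tends to zero pointwise. By \eqref{eq:lln}, the $j$th average in \eqref{eq:Delta} is
\[
\frac1n\sum_i(\mathbb G_{nj}/q)(U_{ij})\,q(U_{ij})^{-3}\,\partial_{z_j}s_n(U_i)+o_P(1).
\]
With high probability, $\mathbb G_{nj}/q$ is uniformly close to a bounded step function on a fixed finite partition. Applying \eqref{eq:lln} on each cell turns the average into $\int\mathbb G_{nj}(u_j)q(u_j)^{-4}\partial_{z_j}s\,dC_{\delta^*}+o_P(1)$. Since $q(u_j)^{-4}\partial_{z_j}=\partial_{u_j}$, these integrals sum to $W_n$.
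\end{proof}

\subsection*{Separation and localization}

Set $r_{nv}=n^{-1/2}$ for $v\in\cR$. For all nodes, put $x_v=r_{nv}s_{n,v}$ and $h_v=e_v/r_{nv}$. Then $\E x_v=0$ and $n\E\kappa(x_v)=O(1)$.

\begin{lemma}\label{lem:sep}
Let $v\in\cS$. Then $nr_{nv}^2\to0$, and there are sets $D_{nv}$ such that, for every node $w\ne v$,
\[
n\E\{\kappa(x_v);D_{nv}^c\}\to0,\qquad n\E\{\kappa(x_w);D_{nv}\}\to0,\qquad n\E\tr{x_v}\tr{x_w}\to0 .
\]
\end{lemma}

\begin{proof}
If $\sqrt n\,r_{nv}\ge b>0$ along a subsequence, Fatou's lemma gives $1\ge b^2\E_{\delta^*}s_v^2=\infty$. So $nr_{nv}^2\to0$. Choose $b_n\to\infty$ with $nr_{nv}^2b_n^2\to0$, and let $D_{nv}=D_v\cap\{|s_{n,v}|>b_n\}$. The first limit follows from \eqref{eq:sep}. So does the second for $w\in\cS$, because $D_{nv}\subset D_w^c$. For $w\in\cR$ it follows from $\Prob(D_{nv})\lesssim1/b_n$ and the uniform integrability of $s_{n,w}^2$. For the third, apply the Cauchy--Schwarz inequality on $D_{nv}$ and on its complement.
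\end{proof}

Taylor's formula gives
\begin{equation}\label{eq:taylor}
X:=c_\delta/c_n-1=h^\top x+\zeta,\qquad|\zeta|\lesssim|e|^2F/c_n,\qquad \E\kappa(\zeta)=o(|e|^2)\ \text{ as }e\to0 .
\end{equation}
The last bound holds uniformly in $n$, by dominated convergence in $|e|^2\int F\tr{|e|^2F/c_n}$. Note that $n|e|^2\le|h|^2$.

The next proof uses the Hellinger method of \citet{IH81}, with the usual averaging of two densities \citep{vdG00}.

\begin{lemma}\label{lem:loc}
For small $\BB$ there is $b>0$ such that both $\ell_n(\delta)-\ell_n(\delta_n)$ and $\hat\ell_n(\delta)-\hat\ell_n(\delta_n)$ are at most $O_P(1)-b|h|$, uniformly on $\BB$. Their suprema over $K\setminus\BB$ tend to $-\infty$ in probability.
\end{lemma}

\begin{proof}
By (B2), the scores are linearly independent on some compact subset of $(0,1)^d$. Restricting to it gives $\E\kappa(e^\top s_n)\gtrsim|e|^2$ for small $e$.

Suppose that $\max_w|h_w|=|h_v|=1$. If $v\in\cR$, the last bound gives $n\E\kappa(h^\top x)\gtrsim1$. If $v\in\cS$, restricting to $D_{nv}$ gives $n\E\kappa(h^\top x)\ge1/2-o(1)$. By convexity, $n\E\kappa(h^\top x)\gtrsim|h|$ for $|h|\ge1$. With \eqref{eq:taylor}, we obtain for small $\BB$
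\[
n\E\kappa(X)\gtrsim|h|+n|e|^2\qquad(|h|\ge1).
\]

Let $\Gamma(h)=2\sum_i\ln\{1+X(U_i)/2\}$, which is at least $\ell_n(\delta)-\ell_n(\delta_n)$. We have $\E X=0$ and $1+t/2-\sqrt{1+t}\gtrsim\kappa(t)$ for $t\ge-1/2$. Hence, for some $b>0$,
\begin{equation}\label{eq:hell}
\E\exp\{\Gamma(h)/4\}\lesssim\exp\{-2b(|h|+n|e|^2)\}.
\end{equation}
Next, $(1+X/2)^{-1}=1+O(\tr X)$ and $|x_v|\tr X\lesssim\kappa(x_v)+\tr X^2$. Differentiating $\Gamma$ and using Lemma~\ref{lem:env} gives $|\nabla\Gamma(h)|\lesssim(1+|h|)^2Y_n$, where
\[
Y_n=\sum_v\Big|\sum_ix_v(U_i)\Big|+\sum_{v,i}\kappa\{x_v(U_i)\}+\frac1n\sum_i\frac F{c_n}(U_i).
\]
Splitting $x_v$ according to whether $|x_v|\le1$ shows that $\E Y_n=O(1)$.

Take a net in the range of $h$ that has a point within $(1+|h|)^{-2}$ of each $h$, and polynomially many points in balls about zero. By \eqref{eq:hell}, the sum over the net of $\exp\{\Gamma/4+b(|h|+n|e|^2)\}$ has bounded mean. Therefore
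\[
\Gamma(h)\le O_P(1)-4b(|h|+n|e|^2)
\]
on the net, and by the gradient bound on all of $\BB$. The term $n|e|^2$ absorbs the bound $\sqrt n|e|\,O_P(1)$ of Lemma~\ref{lem:rank}. This proves the first claim.

For the second, \eqref{eq:w} and Lemma~\ref{lem:env} give $\sup_K|\hat\ell_n-\ell_n|=O_P(\sqrt n)$. The functions $\ln c_\delta$ are continuous in $\delta$ and $O(\Lambda)$. Finite bracketing and \eqref{eq:lln} then show that $\ell_n/n\to\int\ln c_\delta\,dC_{\delta^*}$ uniformly on $K$. The limit is continuous, and by (B2) its only maximizer is $\delta^*$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}

The squares of $s_{n,\cR}$ and $W$ are uniformly integrable, and these vectors are uncorrelated because $\E(s_n\mid U_j)=0$. Lindeberg's theorem and Lemma~\ref{lem:sep} give (i).

We turn to (ii). By Lemma~\ref{lem:loc} along the coordinate axes, $\ell_n^*\le O_P(1)-b|h|$ as well. It therefore suffices to work on a bounded set of $h$, and all estimates below are uniform there.

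Treat $\cR$ as one block of coordinates, and each $v\in\cS$ as a block. Let $X_k$ be the function $X$ in \eqref{eq:taylor} when only block $k$ is moved. A mixed derivative across two blocks involves an irregular coordinate, so
\[
\Big|X-\sum_kX_k\Big|\le o(1/n)F/c_n .
\]
Also $\max_i|X_k(U_i)|\lesssim1+Y_n$. Lemma~\ref{lem:sep} and the bounds in \eqref{eq:taylor} give $\sum_i\tr{X_k(U_i)}\tr{X_l(U_i)}=o_P(1)$ for $k\ne l$. Thus the positive numbers $a_i=1+X(U_i)$ and $a_i'=\prod_k\{1+X_k(U_i)\}$ satisfy $\sum_i|a_i-a_i'|=o_P(1)$. Since $|\sum_i(a_i-1)|\lesssim Y_n$, telescoping yields
\[
\Big|\prod_ia_i-\prod_ia_i'\Big|\le\sum_i|a_i-a_i'|\,\exp\Big\{1+\sum_i(a_i-1)+\sum_i|a_i-a_i'|\Big\}=o_P(1).
\]
So the known-margin likelihood ratio factorizes over the blocks. The block $v\in\cS$ contributes exactly $\exp M_{nv}(\delta_v)$.

For the regular block, expand $c_\delta$ to second order, with a third-order remainder. Using $\int\nabla^2_\delta c_n=0$, \eqref{eq:lln} and uniform integrability, we find
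\[
\sum_iX_\cR(U_i)=\frac1{\sqrt n}\sum_ih_\cR^\top s_{n,\cR}(U_i)+o_P(1),\qquad\sum_iX_\cR(U_i)^2=h_\cR^\top Ih_\cR+o_P(1),
\]
and $\max_i|X_\cR(U_i)|=o_P(1)$. Its log-likelihood ratio is thus the first expression minus half the second, up to $o_P(1)$. Finally $\sqrt n\,e_\cS\to0$, so Lemma~\ref{lem:rank} shows that the ranks add $h_\cR^\top W_{n,\cR}+o_P(1)$. Completing the square gives (ii).

For (iii), divide the supremum of each process in (ii) over the null by its supremum over $K$. Both denominators are at least one, so the two ratios differ by $o_P(1)$. The suprema of $\ell_n^*$ separate over the blocks. Replacing the regular part of $\sqrt n\,\BB$ by the cones changes the suprema of $\exp\ell_n^*$ by $o_P(1)$, since the added points have $|h_\cR|\gtrsim\sqrt n$. Faces with $J\not\subset\cT$ do not meet a small box. This gives (iii).

If $\delta_n\in\DD_J$, then $\ell_n^*$ vanishes at a point of $\DD_J$, and its upper bound gives $L_{nJ}^*=O_P(1)$. Whenever $L_{nJ}^*=O_P(1)$, the maximum of $\hat\ell_n-\hat\ell_n(\delta_n)$ on $K\cap\DD_J$ is bounded below in probability. Lemma~\ref{lem:loc} then gives $h=O_P(1)$ at $\hat\delta_J$. By (ii), $\hat\delta_J$ maximizes $\ell_n^*$ on $\DD_J$ up to $o_P(1)$, and strong convexity of $Q_n$ gives (iv). With known margins, omit Lemma~\ref{lem:rank}. \qed

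\subsection*{Proofs of Corollaries~\ref{cor:reg}--\ref{cor:free}}

Corollary~\ref{cor:reg} follows from (i) and (iii) by continuous mapping, since the cones are invariant under shifts of the untied coordinates.

For Corollary~\ref{cor:free}, compactness reduces the claim to convergent sequences $\delta_n$ in $K_0$. Here $\cT\cap\cR=\emptyset$, so $L_{nJ}^*=\sum_{v\in J}L_{nv}$ for $J\subset\cT$. This is the same with known and unknown margins, and (iii) applies to both.

For Corollary~\ref{cor:frank}, let $v$ be the inner node. Corollary~\ref{cor:reg} gives the stated limit with $a=\Sigma_{vv}/(I^{-1})_{vv}$. It remains to show that $\Omega$ is positive definite. Suppose that $W(U)$ vanishes almost surely in the direction that moves the outer and inner parameters $(\theta_0,\theta_1)$ by $(e_0,e_1)$. Denote derivatives in that direction by a dot. The density is smooth and positive on $[0,1]^3$, so each $W_j$ is constant in that direction. Differentiating $W_j$ and using $\int\dot c\,du_{-j}=0$ gives
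\[
\int\dot c\ \partial_{u_j}\ln c\ du_{-j}=0\quad\text{for all }u_j\in[0,1].
\]

Let $y_\theta=\exp(-\phi_\theta)$ and $y=y_\theta$. We have $\psi_\theta(t)=\sum_{k\ge1}p_k\exp(-kt)$ with $p_1,p_2>0$. So at the tie
\[
c=\prod_ly'(u_l)\sum_kk^3p_k\Big\{\prod_ly(u_l)\Big\}^{k-1}.
\]
At $u_j=0$, the function $\partial_{u_j}\ln c$ is therefore a constant plus a positive multiple of $\prod_{l\ne j}y(u_l)$. Hence, with $y$ held fixed, $E_j=\E\{\prod_{l\ne j}y(U_l)\mid U_j=0\}$ satisfies $\dot E_j=0$.

The conditional distribution functions given $U_1=0$ and given $U_3=0$ are $y_{\theta_1}(u_2)y_{\theta_0}(u_3)$ and $y_{\theta_0}\{C_{\theta_1}(u_1,u_2)\}$, where $C_\theta$ is the bivariate copula. Put $b_1=\int\partial_\theta y_\theta\,dy$ and $b_2=\iint y'(C_\theta)\,\partial_\theta C_\theta\,dy\,dy$. Integration by parts gives
\[
\dot E_1=-b_1(e_0+e_1)/2,\qquad\dot E_3=-b_1e_0+b_2(e_1-e_0).
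\]
The formulas for $y_\theta$ in \S\ref{app:tame} show that $b_1>0$. Both families increase in concordance \citep{Joe97}, so $b_2\ge0$. Hence $e_0=e_1=0$. \qed

\subsection*{Proofs of Corollary~\ref{cor:binom} and Theorem~\ref{thm:boot}}

Let $\delta_n\in\DD_J$ and $J\subset\cS$. For $v\in J$, define a probability measure on $[-\infty,\infty]$ by
\[
\mu_{nv}(A)=n\E\{\kappa(x_v);x_v\in A\}.
\]
Pass to a subsequence along which each $\mu_{nv}$ converges weakly, to $\mu_v$ say. By (B1), $s_{n,v}\ge-C\Lambda$. Since $nr_{nv}^2\to0$, the limit is carried by $[0,\infty]$.

Given such a measure $\mu$, put $\sigma^2=\mu\{0\}$, and let $\lambda(dx)=\mu(dx)/\kappa(x)$ on $(0,\infty)$. Let $\Pi$ be a Poisson process with intensity $\lambda$, independent of $N$. Define $L(\mu)=2\sup_{h\ge0}M(h)$, where
\[
M(h)=h\Big\{\sigma N-\tfrac12\mu\{\infty\}+\int x\,d(\Pi-\lambda)\Big\}-\tfrac12\sigma^2h^2-\int\{hx-\ln(1+hx)\}\,d\Pi .
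\]

\begin{lemma}\label{lem:limit}
Along the subsequence, $\hat L_n\rightsquigarrow\sum_{v\in J}L(\mu_v)$, with independent terms. In the Clayton, Gumbel and Joe families, the limit has no atom in $(0,\infty)$ and is positive with positive probability.
\end{lemma}

\begin{proof}
Let $\chi$ be a smooth function that equals $\ln(1+x)$ for $x\ge-1/2$ and is constant for $x\le-1$. We have $\min_ix_v(U_i)\ge-o_P(1)$. By \eqref{eq:taylor} and $nr_{nv}^2\to0$, uniformly for bounded $h\ge0$,
\[
M_{nv}(r_{nv}h)=\sum_i\chi\{hx_v(U_i)\}+o_P(1).
\]
For bounded $h$ the sum has derivative $O(Y_n)$, so it is tight as a process.

Let $\varphi(x)=\exp\{\mathrm i\sum_kt_k\chi(h_kx)\}-1$. The function $\{\varphi(x)-\varphi'(0)x\}/\kappa(x)$ extends continuously to $[-\infty,\infty]$. As $\E x_v=0$, its integral against $\mu_{nv}$ is $n\E\varphi(x_v)$. Its integral against $\mu_v$ is the log-characteristic function of $(M(h_k))_k$. For one such function $\varphi_v$ per node, Lemma~\ref{lem:sep} gives
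\[
n\E\Big[\prod_v\{1+\varphi_v(x_v)\}-1\Big]=\sum_vn\E\varphi_v(x_v)+o(1).
\]
So the processes converge jointly, to independent limits. Lemma~\ref{lem:loc} controls large $h$, and Theorem~\ref{thm:main}(iii) gives the first claim.

By Lemma~\ref{lem:infinite} below, each $\mu_v$ has $\sigma>0$ or $\lambda(0,\infty)=\infty$. In the first case, condition on $\Pi$. Where $L(\mu_v)$ is positive it is strictly increasing in $N$, so it has no positive atom. In the second case, generate the points in $(\epsilon,\infty)$ as the first $\nu$ terms of an independent sequence, where $\nu$ is Poisson with mean $\lambda(\epsilon,\infty)$. Condition on everything but $\nu$. Each further point $x$ adds $\ln(1+hx)$ to $M(h)$, so at most one value of $\nu$ produces a given positive value of $L(\mu_v)$. A positive atom therefore has mass at most $\max_k\Prob(\nu=k)$, which tends to zero with $\epsilon$. In both cases $M(1)>0$ when $N$ or $\nu$ is large. Both properties pass to independent sums.
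\end{proof}

In the setting of Corollary~\ref{cor:binom}, Lemma~\ref{lem:infinite} shows that each $\mu_v$ is the unit mass at zero. Then $L(\mu_v)=(N_v)_+^2$. A node whose children are two leaves has $m_v=2$ at every point of $\DD_J$, so uniformity follows by compactness. This proves Corollary~\ref{cor:binom}.

For the bootstrap we follow the principle that it works when local changes of the parameter leave the limit law unchanged \citep{Beran97}. The next lemma proves that invariance directly, without contiguity.

\begin{lemma}\label{lem:inv}
Let $\delta_n'\in\DD_J$ satisfy $\delta'_{n,w}-\delta_{n,w}=O(r_{nw})$ for all $w$. Then the measures $\mu'_{nv}$ built from $\delta_n'$ also converge to $\mu_v$, for every $v\in J$.
\end{lemma}

\begin{proof}
Primes on $c_n$, $s_n$, $r_{nv}$ and $\E$ refer to $\delta_n'$. Let $\varphi=\kappa f$, where $f=1$ or $f$ is smooth with compact support. Then $\varphi$ is Lipschitz, and $|\varphi(x)-x\varphi'(x)|\lesssim\tr x$. Differentiating in $y$, and using the Lipschitz bound when $|y|>1/2$, we get for all $y>-1$
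\begin{equation}\label{eq:persp}
\Big|(1+y)\varphi\Big(\frac x{1+y}\Big)-\varphi(x)\Big|\lesssim\min(|x|,|y|,|xy|)\lesssim\{\kappa(x)\kappa(y)\}^{1/2}.
\end{equation}

Let $X=c_n'/c_n-1$. By Lemma~\ref{lem:env}, $nr_{nv}\int|\partial_{\delta_v}c_n'-\partial_{\delta_v}c_n|\lesssim\sqrt n\,r_{nv}\to0$. Hence
\[
n\E'\varphi(r_{nv}s'_{n,v})=n\E\Big\{(1+X)\varphi\Big(\frac{x_v}{1+X}\Big)\Big\}+o(1).
\]
The expansion \eqref{eq:taylor} of $X$ has $h_v=0$. So $n\E\kappa(X)=O(1)$ and, by Lemma~\ref{lem:sep}, $n\E\{\kappa(X);D_{nv}\}\to0$. Apply \eqref{eq:persp}, and the Cauchy--Schwarz inequality on $D_{nv}$ and on its complement. This gives
\[
n\E'\varphi(r_{nv}s'_{n,v})-n\E\varphi(x_v)\to0 .
\]
The choice $f=1$ shows that $r'_{nv}/r_{nv}\to1$. The other choices then show that every limit point of $\mu_{nv}'$ agrees with $\mu_v$ on $\mathbb R$. Both are probability measures on $[0,\infty]$, so they are equal.
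\end{proof}

To prove Theorem~\ref{thm:boot}, take any sequence $\delta_n\in K_0$. Every subsequence has a further subsequence along which $\delta_n$ and all the $\mu_{nv}$ converge. Let $G$ be the limit law in Lemma~\ref{lem:limit}. It is continuous on $(0,\infty)$. Lemmas~\ref{lem:limit} and~\ref{lem:inv} therefore give
\[
\sup_{x\ge\eta}|G_{n,\delta}(x)-G(x)|\to0,
\]
uniformly over $\delta\in\DD_J$ with $h$ in any fixed bounded set. By Theorem~\ref{thm:main}(iv), $h=O_P(1)$ at $\hat\delta_J$. This proves the first display of the theorem.

On $\{\hat L_n>\eta\}$ we now have $\hat p_n=1-G(\hat L_n)+o_P(1)$. The rejection probability thus tends to $\min\{\alpha,1-G(\eta)\}$, which proves the second display. If the last claim failed, there would be $n_k\to\infty$ and points of $K_0$ at which $\Prob(\hat L_{n_k}>1/k)<1/k$. Some limit law would then be concentrated at zero, contrary to Lemma~\ref{lem:limit}. \qed

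\section{The five families}\label{app:fam}

\subsection{Conditions (B1) and (B2)}\label{app:tame}

Each $\theta_v$ is the parameter of a bivariate margin. By Lemma~\ref{lem:env}, which uses only (B1), condition (B2) follows if $\theta\mapsto C_\theta$ is injective and $\partial_\theta C_\theta\not\equiv0$ in dimension two. For the Gumbel family, use $C_\theta(u,u)=u^{2^{1/\theta}}$. For the Clayton and Joe families, let $u\to0$ in $C_\theta(u,u)/u=(2-u^\theta)^{-1/\theta}$ and $\{1-C_\theta(1-u,1-u)\}/u=(2-u^\theta)^{1/\theta}$ respectively, and in their $\theta$-derivatives. For the Frank and AMH families, use $c_\theta(0,0)=\theta/(1-e^{-\theta})$ and $1/(1-\theta)$.

We now prove (B1). Write $g_w=\phi_{\theta_{w^-}}\circ\psi_{\theta_w}$ and, except in the AMH family, $\alpha_w=\theta_{w^-}/\theta_w$.

\paragraph{Frank and AMH.}
In the variable $y=e^{-t}$, the function $e^{-g_w}$ equals, respectively,
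\[
\frac{1-\{1-(1-e^{-\theta_w})y\}^{\alpha_w}}{1-e^{-\theta_{w^-}}}\qquad\text{and}\qquad\frac{by}{1-(1-b)y},\quad b=\frac{1-\theta_w}{1-\theta_{w^-}} .
\]
These functions and $\psi_\theta$ are power series in $y$ with radius greater than one, non-negative coefficients and a positive linear term. Further, $y_\theta(u)=e^{-\phi_\theta(u)}$ equals $(1-e^{-\theta u})/(1-e^{-\theta})$ or $u/(1-\theta+\theta u)$, and has a positive derivative on $[0,1]$. So $c_\delta$ is smooth and positive on $\DD\times[0,1]^d$. It is therefore tame, with bounded scores. This proves Proposition~\ref{prop} for these two families.

\paragraph{Clayton, Gumbel and Joe.}
In this order, let $\tau_w$ be $1+t_w$, $t_w$ and $1-e^{-t_w}$. Put $\xi_w=\tau_w^{\alpha_w}$, so that $\xi_w\le\tau_{w^-}$. In the Gumbel and Joe families, give the root a fictitious parent with parameter $1$. Then $\psi_{\theta_w}=e^{-g_w}$ at the root.

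A \emph{configuration} $k$ assigns $k_j=1$ to each leaf and an integer $1\le k_w\le N_w$ to each node, where $N_w$ is the sum of $k$ over the children of $w$. Let $B^w_{N,k}$ be the sum, over partitions of $\{1,\dots,N\}$ into $k$ blocks, of the product of $|g_w^{(i)}(t_w)|$ over the block sizes $i$. Fa\`a di Bruno's formula, applied as in \citet{HP13}, gives for the Gumbel and Joe families
\begin{equation}\label{eq:faa}
c_\delta(u)=C_\delta(u)\prod_j|\phi'_{\theta_{j^-}}(u_j)|\sum_k\prod_wB^w_{N_w,k_w}.
\end{equation}
For the Clayton family, the root factor, summed over its $k_w$, is replaced by $\tau_w^{-N_w}$ times a smooth positive function of $\theta_w$.

Tame functions are closed under sums, products, and powers whose exponent is a smooth function of $\delta$. They are also closed under $y\mapsto\ln(1+y)$ and $y\mapsto1-e^{-y}$, since on the log--log scale these maps have bounded derivatives of every positive order. We start from the tame functions $u_j$ and $1-u_j$, and argue up the tree.
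\begin{itemize}
\item Clayton: $t_w$ is tame, because $(1+t)^\alpha-1=(1+t)^\alpha\{1-e^{-\alpha\ln(1+t)}\}$.
\item Joe: $\tau_w$ and $1-\tau_w$ are both tame, because $1-yy'=(1-y)+y(1-y')$ and $1-\tau^\alpha=1-\exp[-\alpha\ln\{1+(1-\tau)/\tau\}]$.
\item Gumbel: $t_w$ and $-\ln C_\delta$ are tame. The latter is a nested $\ell^p$ norm of $(-\ln u_j)_j$, so it is $O(\Lambda)$ and Lipschitz in $z$. Its logarithm has a bounded $\delta$-gradient, since $|\partial_p\ln\|x\|_p|\le p^{-2}\ln d$. Hence $C_\delta$ is tame.
\end{itemize}
In all three cases, $\tau_w$, $C_\delta$ and $|\phi'|$ are tame. It remains to show that
\begin{equation}\label{eq:atoms}
|g_w^{(i)}(t_w)|=\tau_w^{\alpha_w-i}\,\tilde\delta_w^{\one\{i\ge2\}}\,b_{wi},\qquad b_{wi}\text{ tame},\quad b_{wi}\asymp1,
\end{equation}
where $\tilde\delta_w=\delta_w(1-\tau_w)$ for the Joe family and $\tilde\delta_w=\delta_w$ otherwise. For the Clayton and Gumbel families this is immediate, since $g_w=\tau^{\alpha_w}-\gamma$ and $1-\alpha_w=\delta_w/\theta_w$.

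For the Joe family, $g=-\ln(1-\tau^\alpha)$ and $\partial_t=(1-\tau)\partial_\tau$. By induction, $g^{(i)}=\tau^{\alpha-i}H_i(\alpha,\tau,\tau^\alpha)$, where $H_i(\alpha,\tau,\sigma)$ is a polynomial divided by a power of $1-\sigma$, and $H_i(\alpha,0,0)=\alpha(\alpha-1)\cdots(\alpha-i+1)$. Consider the functions
\[
H_1=\frac{\alpha(1-\tau)}{1-\tau^\alpha},\qquad\frac{|H_i(\alpha,\tau,\tau^\alpha)|}{(1-\alpha)(1-\tau)}\quad(i\ge2)
\]
on $[\alpha_0,1]\times(0,1]$, where $\alpha_0>0$. We need them to be bounded away from zero and to have bounded derivatives of all orders in $(\alpha,\ln\tau)$. This is clear for $H_1$, so let $i\ge2$.

The function $g-t$ is analytic at $\tau=1$ and vanishes at $\alpha=1$. The ratio is therefore analytic on the whole region. It is positive for $\alpha,\tau<1$, since $g'$ is completely monotone and not constant. It equals $1/2$ at $\tau=1$. It is positive at $\alpha=1$, since there $-\partial_\alpha g=1-\sum_{k\ge1}e^{-kt}/\{k(k+1)\}$. Finally, $H_i/(\alpha-1)$ is the average over $\beta\in[\alpha,1]$ of $\frac d{d\beta}H_i(\beta,\tau,\tau^\beta)$. For $\tau\le1/2$ this integrand has bounded derivatives in $(\beta,\ln\tau)$, and it converges uniformly as $\tau\to0$. The ratio thus tends uniformly to $\alpha\prod_{l=2}^{i-1}(l-\alpha)>0$. This proves \eqref{eq:atoms}, and (B1) follows from \eqref{eq:faa}.

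\subsection{The score at a tied node}

We continue with the Clayton, Gumbel and Joe families. Fix $v\in\cT$, let $\delta$ be near $\delta^*$, and let $\theta=\theta_{v^-}$. In the expansion (B1), put $c^\dagger=\sum_a(\partial\delta^a/\partial\delta_v)f_a$ and $A_v=c^\dagger/c_\delta\ge0$. Then
\begin{equation}\label{eq:score}
s_{\delta,v}=A_v+O(\Lambda),
\end{equation}
and $\Lambda$ has uniformly bounded moments of all orders.

For a configuration of the subtree rooted at $v$, let $\beta(k)=\prod_w\delta_w^{\one\{k_w<N_w\}}$. Define $\tilde\beta(k)$ in the same way from $\tilde\delta$. Fix a small $\rho\in(0,1/2)$ and put, for $l\ge1$,
\[
\pi(y)=\sum_k\beta(k)y^{k_v-1},\qquad\pi_l=\pi(\rho^l),\qquad P_l=\rho^{l(1+\gamma/\theta)}\pi_l .
\]
The polynomial $\pi$ records the effect of all nearly tied nodes in the subtree. Its coefficients are non-negative, its degree is less than $d$, and its leading coefficient is one. So $\rho^d\pi_l\le\pi_{l+1}\le\pi_l$ and $\pi_l\ge\rho^{ld}$. On $(0,1]$ we have $\pi(y)\gtrsim y^{m_v-1}$, and $\pi(y)\asymp y^{m_v-1}$ when $\delta=\delta^*$.

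Order the points $0,z_1,\dots,z_d$. Let $D_v$ be the set on which the widest spacing is unique and the $z_j$ above it are exactly those of the leaves of $v$. Distinct nodes have distinct sets of leaves, so the $D_v$ are disjoint.

\begin{lemma}\label{lem:tail}
There are a constant $C$ and a sequence $\eta_l\to0$, not depending on $\delta$, such that for every convex non-decreasing $f$ on $[0,\infty)$ with $f(0)=0$:
\begin{enumerate}
\item[(a)] $\E_\delta f(A_v)\le f(C)+C\sum_lP_lf(C/\pi_l)$;
\item[(b)] $\E_\delta\{f(A_v);U\notin D_v\}\le f(C)+\sum_l\eta_lP_lf(C/\pi_l)$;
\item[(c)] there are disjoint sets $E_l$, with $\Prob_\delta(E_l)\ge P_l/C$, on which $A_v\ge1/(C\pi_l)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:atoms}, $B^w_{N,k}\asymp\tau_w^{k\alpha_w-N}\tilde\delta_w^{\one\{k<N\}}$. Put $\omega_j=|\phi'_{\theta_{j^-}}(u_j)|/\tau_{j^-}$ and $y_w=\xi_w/\tau_{w^-}\le1$. At the root, set $y_w=1$ for the Clayton family and $y_w=\xi_w$ otherwise. Regrouping the powers in \eqref{eq:faa} gives
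\begin{equation}\label{eq:prod}
c_\delta\asymp C_\delta\prod_j\omega_j\sum_k\prod_w\tilde\delta_w^{\one\{k_w<N_w\}}y_w^{k_w}.
\end{equation}
The same holds for $c^\dagger$, with the sum restricted to $k_v<N_v$ and the factor $\delta_v$ deleted.

\emph{Proof of (c).} Start from the cube $z\in[0,1]^d$. For the Gumbel and Joe families, add $\theta^{-1}\ln\rho^{-l}$ to the coordinates of the leaves of $v$. For the Clayton family, subtract it from the other coordinates. The resulting cubes $E_l$ are disjoint if $\rho$ is small. On $E_l$ we have $y_v\asymp\rho^l$, and $y_w\asymp1$ for $w\ne v$. Also $\tilde\delta_w\asymp\delta_w$, $\omega_j\,du_j\asymp dz_j$ and $C_\delta\asymp\rho^{l\gamma/\theta}$. So \eqref{eq:prod} gives $c_\delta\,du\asymp P_l\,dz$. The configuration with $k_v=1$ and $k_w=N_w$ elsewhere gives $c^\dagger du\gtrsim(P_l/\pi_l)\,dz$. This proves (c).

\emph{A pointwise bound.} Split $U$ into the part $U^{\rm in}$ below $v$ and the remainder $U^{\rm out}$. We use the frailty representation of HACs \citep{McNeil08,Hofert11}. There is a variable $V>0$ with Laplace transform $\psi_\theta$, given which $U^{\rm in}$ and $U^{\rm out}$ are independent and $U^{\rm in}$ has distribution function $\exp\{-Vg_v(t_v)\}$. We have $V=1$ if $v$ is the root, and $V\ge1$ in the Joe family.

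Put $y=V\xi_v$. Exactly as for \eqref{eq:prod}, the conditional density of $U^{\rm in}$ satisfies
\[
c(\cdot\mid V)\asymp e^{-Vg_v(t_v)}\prod_j\omega_j\sum_k\tilde\beta(k)\,y^{k_v}\prod_{w\ne v}y_w^{k_w},
\]
where all indices now range over the subtree. Define $c^\dagger(\cdot\mid V)$ by differentiating only the explicit powers of $\delta_v$ in \eqref{eq:atoms}, and let $\bar A=c^\dagger(\cdot\mid V)/c(\cdot\mid V)$. Then $A_v=\E_\delta(\bar A\mid U)$. By Jensen's inequality, it suffices to prove (a) and (b) for $\bar A$.

If $y>\rho$, compare each term of $c^\dagger(\cdot\mid V)$ with the term of $c(\cdot\mid V)$ in which $k_v$ is raised to $N_v$. This gives $\bar A\le C$.

Let $y\le\rho$. Then $\tilde\beta\asymp\beta$, since in the Joe family $\tau_w\le\xi_v\le\rho$ throughout the subtree. Moreover
\begin{equation}\label{eq:num}
c^\dagger(\cdot\mid V)\lesssim e^{-Vg_v(t_v)}\,y\,\Psi,\qquad\Psi=\prod_j\omega_j\sum_{k:\,k_v=N_v}\beta(k)\prod_{w\ne v}y_w^{k_w}.
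\end{equation}
Given two configurations $k$ and $k'$, define a third from the leaves upward by $k''_w=\min(k_w,k'_w,N''_w)$. If $k''_w<N''_w$, then $k_w<N_w$ or $k'_w<N'_w$. Hence $\beta(k'')\gtrsim\beta(k)\beta(k')$. As $y$ and the $y_w$ are at most one,
\[
\beta(k'')\,y^{k''_v}\prod_{w\ne v}y_w^{k''_w}\ \gtrsim\ \beta(k')\,y^{k'_v}\cdot\beta(k)\prod_{w\ne v}y_w^{k_w}.
\]
Summing over $k$ and $k'$ gives $c(\cdot\mid V)\gtrsim e^{-Vg_v(t_v)}y\,\pi(y)\Psi$. Therefore $\bar A\lesssim1/\pi(y)$.

\emph{Proof of (a) and (b).} Let $\mathbb Q$ be the measure with density $\bar A$ relative to the law of $(V,U)$. The ratio $f(x)/x$ is non-decreasing. So, on splitting according to $\rho^{l+1}<y\le\rho^l$, it suffices to show that, uniformly in $\delta$ as $\epsilon\to0$,
\begin{equation}\label{eq:Q}
\mathbb Q(y\le\epsilon)\lesssim\epsilon^{1+\gamma/\theta},\qquad\mathbb Q(y\le\epsilon,\ U\notin D_v)=o(\epsilon^{1+\gamma/\theta}).
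\end{equation}
By \eqref{eq:num}, $d\mathbb Q\lesssim y\,\Psi\,du^{\rm in}\,\Prob_\delta(dV,du^{\rm out})$ on $\{y\le\rho\}$.

In the Gumbel family, $\Psi\,du^{\rm in}$ is invariant under a common scaling of the $-\ln u_j$. It is thus the product of $d\xi_v/\xi_v$ and a measure on directions in the open orthant. On $\{1\le t_v\le2\}$, \eqref{eq:prod} for the subtree shows that $\Psi$ is comparable to the density of $U^{\rm in}$, whose margins are uniform. The measures on directions therefore have bounded mass and are uniformly tight. As $y\,d\xi_v/\xi_v=dy$, the first bound in \eqref{eq:Q} follows. Under the dominating measure on $\{y\le\epsilon\}$, divided by $\epsilon$, the direction and the variables $\ln(y/\epsilon)$, $\ln V$ and $z^{\rm out}$ are uniformly tight. Hence so are the variables $z_j-\theta^{-1}\ln(1/\epsilon)$ for leaves $j$ of $v$, as $\epsilon\to0$. This gives the second bound.

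In the Joe family, $\tau_w\asymp\max_j(1-u_j)^{\theta_w}$, the maximum being over the leaves of $w$. On $\{y\le\rho\}$, both $y$ and $\Psi\,du^{\rm in}$ are thus comparable to their Gumbel versions, with $1-u_j$ in place of $-\ln u_j$. The same argument applies.

In the Clayton family, \eqref{eq:prod} for the subtree shows that $\xi_v^{-1/\theta}\Psi$ is comparable to the density of $U^{\rm in}$. Fix $u^{\rm in}$ and a leaf $i$ of $v$, and let $p=\psi_\theta(\xi_v/\epsilon)\asymp(\epsilon/\xi_v)^{1/\theta}$. For every set $E$,
\[
\Prob_\delta(V\xi_v\le\epsilon,\ U^{\rm out}\in E)\lesssim\E_\delta(e^{-V\xi_v/\epsilon};U^{\rm out}\in E)=p\,\Prob_\delta(U^{\rm out}\in E\mid U_i\le p).
\]
This gives the first bound in \eqref{eq:Q}. For an outside leaf $j$, let $\theta'$ be the parameter of the pair $(i,j)$. For $ap\le1$,
\[
\Prob_\delta(U_j\le ap\mid U_i\le p)=(1+a^{-\theta'}-p^{\theta'})^{-1/\theta'}.
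\]
So under the normalized dominating measure, $z^{\rm in}$ and the outside variables $z_j+\theta^{-1}\ln(1/\epsilon)$ are uniformly tight as $\epsilon\to0$. This gives the second bound.
\end{proof}

\subsection{Condition (B3) and the limiting measures}

For $v\notin\cT$ we have $|s_{\delta,v}|\lesssim\Lambda$ near $\delta^*$, so $v$ is regular.

Let $v\in\cT$ and $m_v<2+\gamma/\theta_v^*$. Lemma~\ref{lem:tail}(a) with $f(x)=x^p$ gives
\[
\E_\delta A_v^p\lesssim1+\sum_l\rho^{l\{1+\gamma/\theta-(m_v-1)(p-1)\}}.
\]
For some $p>2$ this is bounded near $\delta^*$, so $v$ is regular by \eqref{eq:score}.

Let $m_v\ge2+\gamma/\theta^*_v$. Part (c) gives $\E_{\delta^*}A_v^2\gtrsim\sum_l\rho^{l(2+\gamma/\theta_v^*-m_v)}=\infty$. Parts (b) and (c), with \eqref{eq:score}, give
\[
\E_\delta\{\kappa(rs_{\delta,v});U\notin D_v\}\lesssim r^2+\sum_l\eta_lP_l\kappa(r/\pi_l),\qquad\sum_lP_l\kappa(r/\pi_l)\lesssim\E_\delta\kappa(rs_{\delta,v})+r^2 .
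\]
Any fixed number of terms contributes $O(r^2)$, because $\pi_l\ge\rho^{ld}$. Since $\eta_l\to0$, \eqref{eq:sep} follows. This completes the proof of Proposition~\ref{prop}. \qed

\medskip
At $\delta^*$, let $a=(m_v+\gamma/\theta_v^*)/(m_v-1)$. Summing the geometric series in (a) and (c) shows that, as $r\to0$, $\E_{\delta^*}\kappa(rs_v)$ is of order $r^a$ if $a<2$, and of order $r^2\ln(1/r)$ if $a=2$. This proves \eqref{eq:rates}.

\begin{lemma}\label{lem:infinite}
In the Clayton, Gumbel or Joe family, let $v\in\cS$, $\delta_{n,v}=0$ and $\mu_{nv}\to\mu_v$. Then $\sigma>0$ or $\lambda(0,\infty)=\infty$. If $\gamma=0$ and $m_v=2$, then $\mu_v$ is the unit mass at zero.
\end{lemma}

\begin{proof}
Write $r=r_{nv}$ and fix $\eta>0$, on which constants may depend. As $\delta_{n,v}=0$, we have $\pi(0)=0$. Let $l_n$ be the first $l$ with $Cr/\pi_l>\eta/4$. Then $l_n\to\infty$ and $\pi_{l_n}\asymp r$. By \eqref{eq:score}, $nr^2\to0$ and Lemma~\ref{lem:tail}(a),
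\begin{equation}\label{eq:big}
\mu_{nv}(\eta,\infty]\lesssim n\E(rA_v-\eta/4)_++o(1)\lesssim nr\sum_{l\ge l_n}\rho^{l(1+\gamma/\theta)}+o(1)\lesssim nP_{l_n}+o(1).
\end{equation}
If $\gamma=0$ and $m_v=2$, then $\pi(y)\asymp y$ on $(0,1]$. So $nP_{l_n}\asymp nr^2\to0$, which proves the second claim.

In general, suppose that $\sigma=0$. Choose $\eta$ with $\mu_v(\eta,\infty]>0$. Then \eqref{eq:big} gives $nP_{l_n}\gtrsim1$. For each fixed $k$ it follows that $nP_{l_n-k}\gtrsim\rho^{-k}$, while $\pi_{l_n-k}\lesssim\rho^{-kd}r$. Apply Lemma~\ref{lem:tail}(c) and \eqref{eq:score}. There is $b>0$, not depending on $k$, such that
\[
\lambda[b\rho^{kd},\infty)\ge\limsup_n\,n\Prob(x_v\ge b\rho^{kd})\ge b\rho^{-k}.
\]
Letting $k\to\infty$ shows that $\lambda$ is infinite.
\end{proof}

\end{document}
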